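\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\ep}{\varepsilon}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\par\medskip}

\begin{document}

\title{Assumption-free inference for least trimmed squares\\ and its exact price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence statements based on least trimmed squares (LTS) rest on assumptions about the distribution of the data. For least squares such assumptions are unavoidable. This article shows that for the LTS they can all be dropped, and determines the cost exactly.

We construct confidence regions that cover the population LTS coefficient with the nominal probability for every sample size and every distribution of i.i.d.\ observations. No model, moment, density or uniqueness condition is needed. At every regular distribution the regions reduce to Wald-type regions with an explicit critical value, and no valid procedure can lower this value at even one regular distribution. The value balances the Gaussian sampling error against the Poisson probability that the sample has missed a few leverage points.

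The cost has a sharp threshold. Under normal errors, an assumption-free 90\% interval for a slope of the maximal-breakdown LTS is asymptotically no longer than the classical one. With 25\% trimming, the shortest assumption-free 95\% interval replaces $1.96$ by $2.25$. The cost becomes infinite as the trimming vanishes.

\medskip
\noindent\textbf{AMS Classification:} Primary 62G15, 62G35; Secondary 62J05, 62G20.

\noindent\textbf{Key words and phrases:} least trimmed squares, honest confidence region, Bahadur--Savage theorem, leverage point, asymptotic optimality.

\noindent\textbf{Running title:} Assumption-free inference for the LTS.
\end{abstract}

\section{Introduction}

Let $z_i=(x_i\T,y_i)\T$, $1\le i\le n$, be i.i.d.\ observations in $\R^p$, $p\ge2$. Put $w=(1,x\T)\T$, and write $r_b=y-w\T b$ for the residual of a candidate coefficient $b\in\R^p$. Fix $\alpha\in[1/2,1)$ and let $h=\lfloor\alpha n\rfloor+1$. The least trimmed squares (LTS) estimator of Rousseeuw (1984) is
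\begin{equation}\label{lts}
\wh\beta\in\arg\min_{b\in\R^p}\sum_{i=1}^h r^2_{i:n}(b),
\end{equation}
where $r^2_{1:n}(b)\le\dots\le r^2_{n:n}(b)$ are the ordered squared residuals.

The LTS is used when a model cannot be trusted, yet inference with it depends on one. Asymptotic normality was proved under various conditions by Rousseeuw and Leroy (1987), H\"ossjer (1994), V\'i\v sek (2006) and \v C\'i\v zek (2006). Willems and Van Aelst (2005) developed a bootstrap, and Berenguer-Rico and Nielsen (2023) treated a model with outliers and leverage. Zuo (2024) (Z24; arXiv version 2022) took the population version of the LTS as the object of study, with the aim of removing conditions that cannot be verified. He proposed a bootstrap confidence region meant to need no distributional assumption, and he left testing and the estimation of the error variance open.

This article takes that aim literally. \emph{Is there a confidence region for the population LTS coefficient that is valid for all distributions at once? If so, how small can it be?}

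Two answers to questions of this kind are classical. For a mean no informative region exists (Bahadur and Savage (1956)). The same argument applies to least squares and least absolute deviations slopes, since an arbitrarily small contamination can move them anywhere. For the mean of a bounded variable, validity costs nothing to first order (Romano and Wolf (2000); see Ming et al.\ (2026) for recent work). The LTS has a bounded loss but, as Z24 points out, an unbounded influence function. It turns out to give a third answer.

Here is the reason. Leverage points of total mass $\lambda/n$ are absent from the sample with probability about $e^{-\lambda}$. They can move a population LTS coefficient by $\rho\sqrt\lambda$ standard errors and no further, for an explicit constant $\rho$. This suggests that a two-sided interval of level $1-\gamma$ should use the critical value $c$ that solves
\begin{equation}\label{ctwo}
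\max_{\lambda\ge0}\ e^{-\lambda}\big\{\Phi(\rho\sqrt\lambda-c)+\Phi(-\rho\sqrt\lambda-c)\big\}=\gamma,
\end{equation}
where $\Phi$ is the standard normal distribution function. We prove that this value is necessary. The harder part is that it is sufficient: every other way in which a distribution can be irregular is either visible in the data or harmless.

Some ingredients have precedents. That contamination of size $\ep$ produces a bias of order $\sqrt\ep$ in high-breakdown regression is known from Davies (1993) and Yohai and Zamar (1997). Intervals that allow for a prescribed bias go back to Huber (1968); see also Armstrong and Koles\'ar (2018). Here no bound on the bias is prescribed. Treating a regression functional as the target without a model follows Buja et al.\ (2019). The closest work is on universal confidence sets for minimizers, built by comparing empirical risks (Vogel (2008), Dey, Martin and Williams (2024), Takatsu and Kuchibhotla (2025)). It provides validity and rates, and we borrow the comparison for a preliminary step. To our knowledge, neither a region valid for all distributions nor the smallest size of such a region was known for the LTS.

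The contributions are
\begin{itemize}
\item[(a)] a lower bound for every region with uniform coverage, at every regular distribution, with no assumption of linearity, symmetry or independent errors (Theorem 3.1);
\item[(b)] one procedure, valid for all distributions and all $n$, that attains the bound at all regular distributions simultaneously (Theorem 3.2);
\item[(c)] optimality of the resulting confidence bounds and intervals against competitors that need not be based on $\wh\beta$ (Theorem 4.1); and
\item[(d)] a necessary and sufficient condition for the price to be zero (Theorem 4.2).
\end{itemize}

Section 2 defines the functional and the critical value. Section 3 contains the lower bound and the construction. Section 4 turns them into intervals and tests, and Section 5 concludes. Proofs are collected in the Appendix.

\section{Definitions and basic properties}

\subsection{Definition}

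We write $Qf=\int f\,dQ$, $P_n$ for the empirical measure, $|\cdot|$ for the Euclidean or operator norm, and $e_j$ for the coordinate vectors. For a distribution $Q$ on $\R^p$, let $F_b$ be the distribution function of $r_b^2$ and put
\[
q(b,Q)=F_b^{-1}(\alpha),\qquad O(Q,b)=\int_0^\alpha F_b^{-1}(u)\,du,\qquad B(Q)=\arg\min_b O(Q,b).
\]
This is the objective of Z24 whenever $F_b$ is continuous. The set $B(Q)$ may have several elements.

For $\theta=(b,t)\in\R^p\times[0,\infty)$ define a loss and its gradient by
\[
\ell_\theta=\ell(b,t)=\min(r_b^2,t)-(1-\alpha)t,\qquad
\psi_\theta=\begin{pmatrix}-2r_bw\,\one(r_b^2\le t)\\ \alpha-\one(r_b^2\le t)\end{pmatrix}.
\]
Note that $-(1-\alpha)t\le\ell(b,t)\le\alpha t$. The function $Q\ell(b,t)=\int_0^t(\alpha-F_b)$ is concave in $t$, and, as in Rockafellar and Uryasev (2000),
\begin{equation}\label{dual}
O(Q,b)=\max_{t\ge0}Q\ell(b,t)=Q\ell\big(b,q(b,Q)\big).
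\end{equation}
Since $q(b,Q)$ is locally bounded in $b$, it follows that $O(Q,\cdot)$ is continuous.

\hd{Definition 2.1} Fix $\gamma\in(0,1/2)$. Regions $C_n=C_n(z_1,\dots,z_n)$ are \emph{assumption-free} if
\[
\inf_Q\ \inf_{\beta\in B(Q)}Q^n(\beta\in C_n)\ge1-\gamma\quad\text{for every }n,
\]
where $Q$ ranges over all distributions on $\R^p$. They are \emph{asymptotically assumption-free} if the lower limit of the left side is at least $1-\gamma$. A confidence bound or interval for $a\T\beta$ is identified with the set of $\beta$ that it allows.

\subsection{Regular distributions}

Coverage is required everywhere, while size is measured where the estimator behaves well. Call $P$ \emph{regular} if the following three conditions hold.

\hd{(A1)} $P|x|^3<\infty$, and $y$ has a conditional density $\pi(y|x)$ that is bounded and Lipschitz in $y$, uniformly in $x$.

\hd{(A2)} $P(w\T u=0)<\alpha$ for all $u\ne0$, and $B(P)$ is a single point $\beta^*$.

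\medskip
Put $q=q(\beta^*,P)>0$, $\theta^*=(\beta^*,q)$ and $\pi_\pm=\pi(w\T\beta^*\pm\sqrt q\,|\,x)$. The Hessian $A$ of $\theta\mapsto P\ell_\theta$ at $\theta^*$ has blocks
\begin{gather*}
A_{bb}=2P\big[ww\T\{\one(r_{\beta^*}^2\le q)-\sqrt q\,(\pi_++\pi_-)\}\big],\\
A_{bt}=-P[w(\pi_+-\pi_-)],\qquad A_{tt}=-P(\pi_++\pi_-)/(2\sqrt q).
\end{gather*}

\hd{(A3)} $A_{tt}<0$, and the matrices $H=\frac12(A_{bb}-A_{bt}A_{bt}\T/A_{tt})$ and $J=P\psi_{\theta^*}\psi_{\theta^*}\T$ are positive definite.

\medskip
Let $[\,\cdot\,]_b$ denote the first $p$ coordinates of a vector, and set
\[
\IF=-[A^{-1}\psi_{\theta^*}]_b,\qquad \Sigma=(A^{-1}JA^{-1})_{bb}.
\]

\hd{Lemma 2.1} If $P$ is regular, then $O(P,\cdot)$ has Hessian $2H$ at $\beta^*$, and
$\sqrt n(\wh\beta-\beta^*)=\sqrt nP_n\IF+o_P(1)$ converges in law to $N(0,\Sigma)$.

\hd{Proof:} Results of this form are classical. We need a version with rates; see the Appendix. \pend

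\hd{Remarks 2.1}

\textbf{(a)} In the \emph{normal model}, $y=w\T\beta_0+e$ with $e\sim N(0,\sigma_e^2)$ independent of $x$. It is regular whenever $x$ satisfies the conditions in (A1) and (A2). Indeed $\beta^*=\beta_0$, because any nonzero shift makes $|e|$ stochastically strictly larger. With $\rho_\alpha=\Phi^{-1}((1+\alpha)/2)$ and $\kappa_\alpha=\alpha-2\rho_\alpha\Phi'(\rho_\alpha)>0$,
\begin{equation}\label{normal}
q=\sigma_e^2\rho_\alpha^2,\qquad H=\kappa_\alpha Pww\T,\qquad \Sigma=\sigma_e^2H^{-1}.
\end{equation}

\textbf{(b)} The Hessian in Lemma 2.2 of the arXiv version of Z24 omits the terms in $\pi_\pm$. The standard errors in its Theorem 4.2 are therefore too small by the factor $\alpha/\kappa_\alpha$, about $7$ when $\alpha=1/2$. Formula (\ref{normal}) agrees with Rousseeuw and Leroy (1987). No result of Z24 is used below.

\subsection{The critical value}

A \emph{shape} is a function $\omega$ from the unit sphere of $\R^p$ to $[0,1]$ that is not identically zero. Given an estimator $\wh\Sigma$, it defines the Wald-type regions
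\[
W_n(c)=\big\{\beta:\ g\big(\sqrt n(\wh\beta-\beta);\wh\Sigma\big)\le c\big\},\qquad
g(u;\Sigma)=\sup_{|a|=1}\omega(a)\frac{a\T u}{(a\T\Sigma a)^{1/2}}.
\]
Indicators of one point, of two opposite points, of $\{\pm e_j\}$ and of a subspace give one-sided bounds, intervals, simultaneous intervals and ellipsoids. For fixed $\Sigma$, every proper closed convex neighborhood of $0$ has the form $\{g\le c\}$.

The displacements that unseen points can cause are described by
\begin{equation}\label{Gamma}
\Gamma=\sqrt q\,\Big(I-\frac{e_1e_1\T H}{H_{11}}\Big)H^{-1/2}.
\end{equation}
The middle factor is the projection along $e_1$ that is orthogonal for the inner product defined by $H$. Hence
\begin{equation}\label{disc}
\{\Gamma\zeta:|\zeta|^2\le\lambda\}=\{v:\ v\T Hv\le\lambda q,\ \ e_1\T Hv=0\}.
\end{equation}
The linear constraint appears because no point has high leverage on the intercept. With $\xi\sim N(0,\Sigma)$, let
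\begin{equation}\label{Psi}
\Psi(c)=\sup_{\zeta\in\R^p}\ e^{-|\zeta|^2}\Pr\{g(\xi+\Gamma\zeta;\Sigma)>c\}.
\end{equation}

\hd{Lemma 2.2} For positive definite $\Sigma$ and any matrix $\Gamma$, the function $\Psi$ is strictly decreasing on $(0,\infty)$. The equation $\Psi(c)=\gamma$ has a unique positive root $c_\gamma(\Sigma,\Gamma)$, which is continuous in $(\gamma,\Sigma,\Gamma)$.

\hd{Proof:} See the Appendix. \pend

For regular $P$ write $c^*(P)=c_\gamma(\Sigma,\Gamma)$. Keeping only $\zeta=0$ in (\ref{Psi}) would give the classical critical value.

\section{Asymptotic size of assumption-free regions}

\subsection{The lower bound}

For a bounded function $s$ with $Ps=0$, let $P_{n,s}$ have density $1+s/\sqrt n$ with respect to $P$.

\hd{Lemma 3.1} Let $P$ be regular, let $s$ be as above, let $\zeta\in\R^p$ and let $\lambda>|\zeta|^2$. There are nonrandom $\beta_n$ with $\sqrt n(\beta_n-\beta^*)\to P(s\,\IF)-\Gamma\zeta$ such that all asymptotically assumption-free regions satisfy
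\[
\limsup_n P_{n,s}^n(\beta_n\notin C_n)\le\gamma e^{\lambda}.
\]

\hd{Proof:} Distant points of mass $\lambda/n$ pin down the slopes of the minimizer. For details, see the Appendix. \pend

\hd{Theorem 3.1} Let $P$ be regular, let $\wh\Sigma\to\Sigma$ in $P^n$-probability, and let $c>0$. If $C_n$ is asymptotically assumption-free and $P^n\{C_n\subset W_n(c)\}\to1$, then $c\ge c^*(P)$.

\hd{Proof:} Apply Lemma 3.1 with $s=0$. By Lemma 2.1, $g(\sqrt n(\wh\beta-\beta_n);\wh\Sigma)$ converges in law to $g(\xi+\Gamma\zeta;\Sigma)$. Hence $\Pr\{g(\xi+\Gamma\zeta;\Sigma)>c\}\le\gamma e^\lambda$. Letting $\lambda\downarrow|\zeta|^2$ for each $\zeta$ gives $\Psi(c)\le\gamma$. \pend

\subsection{A region that attains the bound}

Throughout, $L=\log n$. The construction has three parts.

\hd{A preliminary region.} Let $t^\pm(b)$ be the empirical quantiles of $r_b^2$ of orders $\alpha\pm L/\sqrt n$. Let $D_n$ be the set of $\beta$ with the following property. For every $b\in\R^p$ there is a $t\in[t^-(b),t^+(b)]$ such that, for all $t'\ge0$,
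\begin{equation}\label{Dn}
P_nf\le L^3\big\{(P_nf^2/n)^{1/2}+(t+t')/n\big\},\qquad f=\ell(\beta,t')-\ell(b,t).
\end{equation}

\hd{Estimators.} Let $\wh q=r^2_{h:n}(\wh\beta)$ and $\wh\theta=(\wh\beta,\wh q)$. For $k\in\R^{p+1}$ put
\[
V_n(k)=nP_n(\ell_{\wh\theta+k/\sqrt n}-\ell_{\wh\theta}),\qquad
\wh A_{ij}=V_n(e_i+e_j)-V_n(e_i)-V_n(e_j),\qquad
\wh J=P_n\psi_{\wh\theta}\psi_{\wh\theta}\T .
\]
Obtain $\wh H$, $\wh\Sigma$ and $\wh\Gamma$ from $\wh A$, $\wh J$ and $\wh q$ by the formulas of Section 2. Set
\[
\gamma_n=\gamma-1/L,\qquad \wh c=c_{\gamma_n}(\wh\Sigma,\wh\Gamma)+1/L.
\]

\hd{Checks.} For $\theta=(b,t)$, let $N_\theta$ be the indicator of $\big||r_b|-\sqrt t\big|\le L^{12}|w|/\sqrt n$. It marks the points near the trimming boundary. The sample \emph{passes} if
\begin{itemize}
\item[(C1)] $\max_i|w_i|\le n^{1/3}$ and $P_n|w|^2\le L$;
\item[(C2)] $P_n(|w|^2N_{\wh\theta})\le n^{-1/3}$;
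\item[(C3)] $\wh q$ and $|\wh A|$ are at most $L$, while $\wh q$, $-\wh A_{tt}$ and all eigenvalues of $\wh H$ and $\wh J$ are at least $1/L$;
\item[(C4)] $|V_n(k)-\frac12k\T\wh Ak|\le n^{-1/13}$ for all $|k|\le L^{11}$;
\item[(C5)] $\sqrt n|\beta-\wh\beta|\le L^4$ for all $\beta\in D_n$.
\end{itemize}
These conditions involve only the data. For $n\ge n_0$ define
\begin{equation}\label{Cn}
C_n=\begin{cases}D_n\cap W_n(\wh c)&\text{if the sample passes},\\ D_n&\text{otherwise},\end{cases}
\end{equation}
and let $C_n=\R^p$ for $n<n_0$.

\hd{Theorem 3.2} There is an $n_0$, depending only on $(p,\alpha,\gamma)$, such that the following hold for every shape.
\begin{itemize}
\item[(i)] The regions $C_n$ are assumption-free.
\item[(ii)] For every $Q$ and every $\beta\notin B(Q)$, $Q^n(\beta\in C_n)\to0$.
\item[(iii)] At every regular $P$ the sample passes, and so $C_n\subset W_n(\wh c)$, with probability tending to one. Moreover $\wh\Sigma\to\Sigma$ and $\wh c\to c^*(P)$ in probability.
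\end{itemize}

\hd{Proof:} For (i), we condition on the absence of leverage points. Whatever $Q$ is, the checks then force $\sqrt n(\wh\beta-\beta)$ to be close to a normalized i.i.d.\ sum plus a \emph{nonrandom} point of the set (\ref{disc}). See the Appendix. \pend

\hd{Remarks 3.1}

\textbf{(a)} Together the theorems say that $c^*(P)$ is the exact critical value. Although (\ref{Cn}) uses no knowledge of $P$, a region designed for one particular $P$ cannot have a smaller one.

\textbf{(b)} Qualitative assumptions do not remove the price. If $P$ is multivariate normal, the distributions used to prove Theorem 3.1 are mixtures of two multivariate normals.

\textbf{(c)} The whole price is due to leverage. If $Q(|w|>n^{1/3})=0$, the proof of (i) has $\lambda=0$ and remains valid with $\wh\Gamma=0$. So the classical critical value is attainable when the regressors have a known bound.

\textbf{(d)} For $n<n_0$ the following explicit region can replace $\R^p$. Split the sample. From the first part choose any $b$, and for each $\beta$ choose $t'>0$ and $\ep\in[0,1]$. From the second part form an order statistic interval $T$ that covers $q(b,Q)$ with probability at least $1-\gamma/2$. Keep $\beta$ if, for some $t\in T$, the product over the second part satisfies
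\[
\prod_i\Big(1+\ep\,\frac{\{\ell(\beta,t')-\ell(b,t)\}(z_i)}{\max(t,t')}\Big)\le\frac2\gamma .
\]
If $\beta\in B(Q)$ and $t=q(b,Q)$, the factors are nonnegative with mean at most one by (\ref{dual}). Markov's inequality then gives coverage $1-\gamma$. This combines devices of Berger and Boos (1994) and Waudby-Smith and Ramdas (2024).

\section{Inference procedures}

\hd{One coefficient or contrast.} Fix $a\ne0$ and put
\begin{equation}\label{rho}
\sigma^2=a\T\Sigma a,\qquad \rho^2=\rho(a)^2=\frac{|\Gamma\T a|^2}{\sigma^2}=\frac{q\,(a\T H^{-1}a-a_1^2/H_{11})}{a\T\Sigma a}.
\end{equation}
For a one-sided bound, (\ref{Psi}) gives the critical value
\[
c_1=\max_{0\le\lambda<\log(1/\gamma)}\big\{\rho\sqrt\lambda-\Phi^{-1}(\gamma e^\lambda)\big\}.
\]
For an interval it gives the root $c_2$ of (\ref{ctwo}). Let $\lambda_1$ and $\lambda_2$ attain the respective maxima, and put $m_j=\rho\sqrt{\lambda_j}$.

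By Theorem 3.2 there are an assumption-free upper bound and an assumption-free interval which, at every regular $P$, equal
\[
a\T\wh\beta+\frac{c_1\sigma+o_P(1)}{\sqrt n}\qquad\text{and}\qquad a\T\wh\beta\pm\frac{c_2\sigma+o_P(1)}{\sqrt n}.
\]
They attain the bounds in the next theorem, whose competitors may use the data in any way.

\hd{Theorem 4.1} Let $P$ be regular.
\begin{itemize}
\item[(i)] Every asymptotically assumption-free upper bound $U_n$ for $a\T\beta$ satisfies
\[
\limsup_nP^n\{\sqrt n(U_n-a\T\beta^*)\le\sigma\delta\}\le\Phi(\delta-c_1)\quad\text{for all }\delta\ge m_1 .
\]
\item[(ii)] Suppose that $\cosh(c_2m_2)\le\exp(c_2^2/2)$. If an asymptotically assumption-free interval for $a\T\beta$ has length at most $2c\sigma/\sqrt n$ with $P^n$-probability tending to one, then $c\ge c_2$.
\end{itemize}

\hd{Proof:} See the Appendix. \pend

\hd{When is the price zero?} A one-sided bound always pays if $\rho>0$, because $\sqrt\lambda$ has infinite slope at $0$. Intervals and ellipsoids behave differently. Let $\varphi_j$ denote the $\chi^2_j$ density.

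\hd{Theorem 4.2} Let $P$ be regular, and let $\omega$ be the indicator of a subspace of dimension $\nu\ge1$. Let $\rho$ be the maximum of $\rho(a)$ over its unit vectors, and define $c_0>0$ by $\Pr(\chi^2_\nu>c_0^2)=\gamma$. Then $c^*(P)\ge c_0$, with equality if and only if
\begin{equation}\label{free}
\rho^2\le\gamma/\varphi_{\nu+2}(c_0^2).
\end{equation}

\hd{Proof:} See the Appendix. \pend

\hd{The normal model.} By (\ref{normal}) and (\ref{rho}), every contrast of slopes has $\rho=\rho_\alpha$, whatever the design, the dimension and the error variance. The fitted value at the mean of $x$ has $\rho=0$. Numerical solution of (\ref{ctwo}) gives the following values of $c_2$ for a slope.

\begin{center}
\begin{tabular}{c|c|ccc}
level & classical & $\alpha=0.5$ & $\alpha=0.75$ & $\alpha=0.9$\\ \hline
90\% & 1.64 & 1.64 & 1.81 & 2.25\\
95\% & 1.96 & 1.96 & 2.25 & 2.78\\
99\% & 2.58 & 2.63 & 3.11 & 3.78
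\end{tabular}
\end{center}

The condition of Theorem 4.1(ii) holds in the columns $\alpha=0.5$ and $\alpha=0.75$. In the last column, optimality is asserted only in the sense of Theorem 3.1.

For $\nu=1$ the right side of (\ref{free}) is $0.589$ at level 90\% and $0.436$ at level 95\%, while $\rho_{1/2}^2=0.455$. So for $\alpha=1/2$ the price is exactly zero at 90\%, and positive but tiny at 95\%. For the joint 95\% ellipse in simple regression, (\ref{free}) fails when $\alpha\ge0.59$. In that range no region, bootstrap or otherwise, that agrees to first order with the Wald ellipse is assumption-free. Finally, $c_2\ge c_1\ge\rho_\alpha\{\log(1/(2\gamma))\}^{1/2}\to\infty$ as $\alpha\to1$, in line with the Bahadur--Savage theorem for least squares.

\hd{Tests.} To test that some $\beta\in B(Q)$ lies in a given set, reject when $C_n$ misses that set. The test has level $\gamma$ for every $n$ and every $Q$, and it needs no knowledge of the error variance. In the normal model it is a test on $\beta_0$. This addresses both problems left open in Z24.

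\section{Concluding remarks}

Trimming is usually justified by the protection it gives to a point estimate. It also makes root-$n$ inference possible without any assumption on the distribution, which least squares cannot offer. The influence function alone does not determine the size of the best regions. One also needs the matrix $\Gamma$, which measures what the sample may have failed to show.

The results have three limitations. The thresholds in (C1)--(C5) were chosen to keep the proof short, and they make $n_0$ far too large for practice. Thus the theorems identify the optimal first-order behavior, and a sharp calibration for moderate $n$ remains to be found. The dimension $p$ is fixed. Lastly, when the condition of Theorem 4.1(ii) fails, we have not determined the shortest interval among those not centered at $\wh\beta$.

\section*{Appendix: Proofs}

Write $X\lesssim Y$ if $X\le CL^CY$ for a constant $C$. A quantity is \emph{moderate} if its norm is $\lesssim1$. It is \emph{negligible} if its norm is $\lesssim n^{-\ep}$ for an absolute $\ep>0$. Write $X\approx Y$ if $X-Y$ is negligible. We always take $n$ large. In Lemmas A.1 and A.2 and in the proof of Theorem 3.2(i), the constants and the meaning of ``large'' depend only on $(p,\alpha,\gamma)$. Elsewhere they may also depend on the fixed objects in the statement.

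Let $\mathcal F$ consist of the functions on $\R^p$ that are polynomials of degree at most $4$ on each of the sets determined by the signs of some three polynomials of degree at most $2$. Let $\|f\|_Q$ be the supremum of $|f|$ over the support of $Q$.

\hd{Lemma A.1} For every $Q$ there is an event $E(Q)$, whose complement has negligible $Q^n$-probability, on which $|(P_n-Q)(r_b^2\le t)|\le L/\sqrt n$ for all $b,t$, and
\begin{equation}\label{self}
|(P_n-Q)f|\le L^3\big\{(P_nf^2/n)^{1/2}+\|f\|_Q/n\big\}\quad\text{for all }f\in\mathcal F.
\end{equation}

\hd{Proof:} The sets $\{f>u\}$ and $\{f<u\}$, $f\in\mathcal F$, are Boolean combinations of boundedly many polynomial inequalities of degree at most $4$. They form a VC class $\mathcal S$ whose dimension depends only on $p$, and $\mathcal S$ contains the sets $\{r_b^2\le t\}$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) state that, outside an event of probability at most $8\,\mathbb S(2n)e^{-n\eta^2/4}$,
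\[
|P_nS-QS|\le\eta\max(P_nS,QS)^{1/2}\quad\text{for all }S\in\mathcal S.
\]
Here $\mathbb S$ is the shatter function, which grows polynomially. Take $\eta=L/\sqrt n$, and let $E(Q)$ be the event that this holds and the sample lies in the support of $Q$. The first claim follows.

Solving the quadratic inequality gives $|P_nS-QS|\le\eta(P_nS)^{1/2}+\eta^2$. Put $M=\|f\|_Q$ and $\varsigma^2=P_nf^2$. Integrate over the sets $\{\pm f>u\}$, $0<u<M$, using $P_n(|f|>u)\le\min(1,\varsigma^2/u^2)$, and split the integral at $\varsigma$ and $n\varsigma$. This gives
\[
|(P_n-Q)f|\le2\eta(\varsigma+\varsigma L+M/n)+2\eta^2M,
\]
which implies (\ref{self}). \pend

\hd{Lemma A.2} Let $\theta_1=(b_1,t_1)$ with $1/L\le t_1\le L$, and let $\theta,\theta'$ lie within $2L^{11}/\sqrt n$ of $\theta_1$. Let $f$ be a component of $\psi_\theta-\psi_{\theta'}$, or the remainder
\[
\sqrt n\,\{\ell_\theta-\ell_{\theta'}-(\theta-\theta')\T\psi_{\theta'}\}.
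\]
Then $|\psi_\theta|\le4\sqrt L|w|$ and $|f|\lesssim\Delta:=|w|N_{\theta_1}+|w|^2/\sqrt n$. If moreover $E(Q)$ and (C1) hold and $P_n(|w|^2N_{\theta_1})\le n^{-1/3}$, then
\[
(P_nf^2)^{1/2}\lesssim n^{-1/6},\qquad \sqrt n\,\big|(P_n-Q)\{f\one(|w|\le n^{1/3})\}\big|\lesssim n^{-1/6}.
\]

\hd{Proof:} On the ball $t\le2L$. So $4\sqrt L|w|$ bounds both $|\psi_\theta|$ and the Lipschitz constant of $\theta\mapsto\ell_\theta$, and $|f|\lesssim|w|$. On the ball, $|r_b|-\sqrt t$ differs from its value at $\theta_1$ by at most $2L^{11}(|w|+\sqrt L)/\sqrt n$. If $N_{\theta_1}=0$, the indicator $\one(r_b^2\le t)$ is therefore constant there. Then $\ell_\theta$ is linear or quadratic in $\theta$, and $|f|\lesssim|w|^2/\sqrt n$.

Under the further conditions $P_n\Delta^2\lesssim n^{-1/3}$, and $\Delta\le2n^{1/3}$ on $\{|w|\le n^{1/3}\}$. Now apply (\ref{self}). \pend

\hd{Lemma A.3} Write $k=(u,\tau)\in\R^p\times\R$. Let $A$ be symmetric with $A_{tt}<0$, and suppose that $H=\frac12(A_{bb}-A_{bt}A_{bt}\T/A_{tt})$ is positive definite. Let $F(u,\tau)$ be concave in $\tau$ on an interval containing $[-M,M]$. Suppose that
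\[
|F(k)-\tfrac12k\T Ak+k\T S|\le\ep<|A_{tt}|/4\quad\text{for }|k|\le M.
\]
Put $\tau(u)=(S_t-A_{bt}\T u)/A_{tt}$ and $X=[A^{-1}S]_b=(2H)^{-1}(S_b-A_{bt}S_t/A_{tt})$. If $|u|+|\tau(u)|+1\le M$, then all maximizers of $F(u,\cdot)$ lie within $2(\ep/|A_{tt}|)^{1/2}$ of $\tau(u)$, and
\[
\big|\max_\tau F(u,\tau)-(u-X)\T H(u-X)+\tfrac12S\T A^{-1}S\big|\le\ep .
\]

\hd{Proof:} The quadratic is maximal in $\tau$ at $\tau(u)$, and it is lower by $|A_{tt}|\delta^2/2$ at distance $\delta$. If $2(\ep/|A_{tt}|)^{1/2}<\delta\le1$, then $F(u,\tau(u)\pm\delta)<F(u,\tau(u))$. Concavity gives the first claim, and completing the square gives the second. \pend

\hd{Proof of Lemma 2.1}

\emph{Step 1: the population objective.} By (A1), differentiation under the integral shows that $P\ell_\theta$ has gradient $P\psi_\theta$ and a Lipschitz Hessian near $\theta^*$, equal to $A$ at $\theta^*$. Write $d=|b-\beta^*|$. Since $A_{tt}<0$, the implicit function theorem shows that the quantile of $r_b^2$ of order $\alpha+\ep$ is a $C^1$ function of $(b,\ep)$ near $(\beta^*,0)$. In particular it lies within $C(d+|\ep|)$ of $q$. By (\ref{dual}), $P\psi_{\theta^*}=0$ and $O(P,\cdot)$ has Hessian $2H$ at $\beta^*$.

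By (A2) and compactness, there is an $\ep>0$ with $P(|w\T u|\le\ep)\le\alpha-2\ep$ for all unit vectors $u$. Hence $O(P,b)\ge\ep^3|b|^2/4$ for large $|b|$. Together with continuity, uniqueness and $H>0$, this gives
\begin{equation}\label{grow}
O(P,b)-O(P,\beta^*)\ge d^2/C\quad\text{for all }b.
\end{equation}
Also $q(b,P)\le C(1+d^2)$. Let $|\theta'-\theta^*|\le1$ and $f=\ell(b,q(b,P))-\ell_{\theta'}$. Treating $d\le1$ and $d>1$ separately, we get
\begin{equation}\label{fb}
|f|\le C|w|(d+d^2+|\theta'-\theta^*|)\qquad\text{and}\qquad|f|\le C(1+d^2).
\end{equation}

\emph{Step 2: a rate.} Let $N^*$ be $N_{\theta^*}$ with the width of the band doubled. Since $\pi$ is bounded, $P(N^*=1|x)\lesssim|w|/\sqrt n$, and so $P(|w|^2N^*)\lesssim n^{-1/2}$. Put $S_n=\sqrt nP_n\psi_{\theta^*}$. With probability tending to one,
\begin{equation}\label{good}
E(P)\text{ and (C1) hold},\quad P_n|w|^2\le C,\quad P_n(|w|^2N^*)\le n^{-1/3},\quad|S_n|\le L.
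\end{equation}
For (C1) we used $P|x|^3<\infty$. We work on this event.

The objective in (\ref{lts}), divided by $n$, equals $\max_t\{P_n\ell(b,t)+(h/n-\alpha)t\}$. The maximum is attained at $t=r^2_{h:n}(b)$, and $0<h/n-\alpha\le1/n$. In (\ref{fb}) take $b=\wh\beta$ and $\theta'=(\beta^*,r^2_{h:n}(\beta^*))$. Then $|\theta'-\theta^*|\le CL/\sqrt n$ by Lemma A.1 and Step 1. The definition of $\wh\beta$ gives $P_nf\le C/n$, whereas $Pf\ge d^2/C$ by (\ref{dual}) and (\ref{grow}). From (\ref{self}) and (\ref{fb}),
\begin{equation}\label{rate}
d^2\le CL^3\big\{(d+d^2+L^3/\sqrt n)/\sqrt n+(1+d^2)/n\big\},\qquad\text{so that}\qquad d\le CL^3/\sqrt n.
\end{equation}
It follows that $\wh q$ and $t^\pm(\wh\beta)$ lie within $CL^3/\sqrt n$ of $q$.

\emph{Step 3: an expansion.} Apply Lemma A.2 with $\theta_1=\theta'=\theta^*$. The part of the remainder that is cut off there contributes
\[
\sqrt nP\{\Delta\one(|w|>n^{1/3})\}\lesssim P\{|w|^2\one(|w|>n^{1/3})\}\lesssim n^{-1/3}.
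\]
With Taylor's formula for $P\ell_\theta$ we obtain
\begin{equation}\label{exp}
\sup_{|k|\le2L^{11}}\big|nP_n(\ell_{\theta^*+k/\sqrt n}-\ell_{\theta^*})-k\T S_n-\tfrac12k\T Ak\big|\lesssim n^{-1/6}.
\end{equation}
On this scale the term $(h/n-\alpha)t$ contributes $\lesssim n^{-1/2}$. Lemma A.3 with $S=-S_n$, together with (\ref{rate}), now locates first $\wh\beta$ and then $\wh q$:
\begin{equation}\label{lin}
|\sqrt n(\wh\theta-\theta^*)+A^{-1}S_n|\lesssim n^{-1/12}.
\end{equation}
The central limit theorem completes the proof. \pend

\hd{Proof of Lemma 2.2} The function $g(\cdot\,;\Sigma)$ is convex, positively homogeneous and positive on an open half-space. If the eigenvalues of $\Sigma$ and $\Sigma'$ are at least $\ep$, then
\begin{equation}\label{glip}
|g(u;\Sigma)-g(u';\Sigma')|\le\ep^{-1/2}|u-u'|+\ep^{-3/2}|u|\,|\Sigma-\Sigma'|.
\end{equation}
For $0<c<c'$ the set $\{g=c\}$ is Lebesgue null, and $\{c<g\le c'\}$ has interior points. So the probability in (\ref{Psi}) is jointly continuous in $(c,\zeta,\Sigma,\Gamma)$ and strictly decreasing in $c$. Because of the factor $e^{-|\zeta|^2}$, the supremum is attained and inherits both properties. Finally $\Psi(0+)\ge1/2>\gamma$ and $\Psi(\infty)=0$. \pend

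\hd{Proof of Lemma 3.1} Put $\mu=P(s\,\IF)$, $v=\Gamma\zeta$ and $u^\circ=\mu-v$. Let $G_n$ be the law of $(x,y)$ with
\[
x=nx',\qquad y=w\T(\beta^*+u^\circ/\sqrt n)+e'/n,
\]
where $(x',e')$ is standard normal in $\R^p$. Let $Q_n=(1-\lambda/n)P_{n,s}+(\lambda/n)G_n$.

We first localize $B(Q_n)$. Suppose that $O(Q_n,b)\le O(Q_n,\beta^*)$. Take $\theta'=(\beta^*,q(\beta^*,Q_n))$ in (\ref{fb}). Since $Q_n$ is within $C/\sqrt n$ of $P$ in total variation, $|\theta'-\theta^*|\le C/\sqrt n$. By (\ref{dual}), $Q_nf\le0$. Therefore
\[
d^2/C\le Pf\le|(Q_n-P)f|\le C\big\{(d+d^2+n^{-1/2})/\sqrt n+(1+d^2)/n\big\},
\]
and so $d\le C/\sqrt n$. As $O(Q_n,\cdot)$ is continuous, $B(Q_n)$ contains a point $\beta_n=\beta^*+u_n/\sqrt n$, and $u_n$ is bounded.

By Taylor's formula and the bound $|f|\lesssim\Delta$ of Lemma A.2, uniformly for bounded $k=(u,\tau)$,
\[
nQ_n\ell_{\theta^*+k/\sqrt n}=\text{const}+\tfrac12k\T Ak+k\T P(s\psi_{\theta^*})+\lambda K_n(u)+o(1).
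\]
Here $K_n(u)=G_n\min(r^2_{\beta^*+u/\sqrt n},q)\ge0$, and ``const'' does not depend on $k$. Lemma A.3 gives, uniformly for bounded $u$,
\[
nO(Q_n,\beta^*+u/\sqrt n)=\text{const}+(u-\mu)\T H(u-\mu)+\lambda K_n(u)+o(1).
\]
Since $K_n(u^\circ)\to0$ and $u_n$ is a minimizer, (\ref{disc}) yields
\[
\limsup_n\{(u_n-\mu)\T H(u_n-\mu)+\lambda K_n(u_n)\}\le v\T Hv<\lambda q .
\]
Let $u_n\to u$ along a subsequence. If $u$ and $u^\circ$ differed in a slope coordinate, the residual under $G_n$ would be of order $\sqrt n$. Then $K_n(u_n)\to q$, which is impossible. So $u=u^\circ+\delta e_1$ for some $\delta$. As $e_1\T Hv=0$, we have $(u-\mu)\T H(u-\mu)=v\T Hv+\delta^2H_{11}$, which forces $\delta=0$. Hence $u_n\to u^\circ$.

Finally $Q_n^n\ge(1-\lambda/n)^nP_{n,s}^n$ as measures, and $\limsup Q_n^n(\beta_n\notin C_n)\le\gamma$. \pend

\hd{Proof of Theorem 3.2}

\textbf{(i)} Fix an arbitrary $Q$ and $\beta\in B(Q)$. All bounds below are uniform in $Q$, $\beta$ and $\omega$.

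\emph{Step 1: conditioning.} On $E(Q)$ we have $q(b,Q)\in[t^-(b),t^+(b)]$ for every $b$. With $t=q(b,Q)$, the function in (\ref{Dn}) satisfies $|f|\le t+t'$ and $Qf\le O(Q,\beta)-O(Q,b)\le0$. So $\beta\in D_n$ on $E(Q)$, by (\ref{self}). It remains to bound the probability of
\[
\mathcal M=\{\text{the sample passes},\ \beta\in D_n,\ \beta\notin W_n(\wh c)\}.
\]
Let $\lambda=nQ(|w|>n^{1/3})$. By (C1), $Q^n(\mathcal M)\le e^{-\lambda}$. If $e^{-\lambda}\le\gamma_n$, this suffices for the last line of Step 5. So assume $\lambda\le\log(2/\gamma)$, and write
\[
Q=(1-\lambda/n)Q_0+(\lambda/n)G,\qquad Q_0=Q(\,\cdot\,\big|\,|w|\le n^{1/3}),
\]
with $G$ a probability measure. Then
\begin{equation}\label{cond}
Q^n(\mathcal M)=(1-\lambda/n)^nQ_0^n(\mathcal M)\le e^{-\lambda}Q_0^n(\mathcal M).
\end{equation}
Let $\mathcal G=\mathcal M\cap E(Q_0)$. Its $Q_0^n$-probability differs negligibly from that of $\mathcal M$, and we may assume it is nonempty. In Steps 2--4 the sample lies in $\mathcal G$. Lemma A.2 then applies to $Q_0$ with $\theta_1=\wh\theta$, and the truncation in it has no effect. By (C3), $\wh A^{-1}$, $\wh J$, $\wh\Sigma$ and $\wh\Gamma$ are moderate, and the eigenvalues of $\wh\Sigma$ are at least $L^{-3}$.

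\emph{Step 2: the unknown objective is nearly quadratic.} Put $S=\sqrt n(P_n-Q_0)\psi_{\wh\theta}$ and $X=[\wh A^{-1}S]_b$. By (\ref{self}), (C1) and (C3), $|S|\le CL^4$ and $|X|\le CL^7$. By (C4) and Lemma A.2,
\begin{equation}\label{popq}
nQ_0(\ell_{\wh\theta+k/\sqrt n}-\ell_{\wh\theta})\approx\tfrac12k\T\wh Ak-k\T S\qquad\text{for }|k|\le L^{11}.
\end{equation}
Let $K(u)=G\ell(\wh\beta+u/\sqrt n,\wh q)$. The loss is $1$-Lipschitz in $t$ and moderate on this ball. Hence, for $k=(u,\tau)$,
\[
\frac{nQ\ell_{\wh\theta+k/\sqrt n}}{1-\lambda/n}\approx nQ_0\ell_{\wh\theta+k/\sqrt n}+\lambda K(u).
\]
For $|u|\le L^8$, the quantity $\tau(u)$ of Lemma A.3 satisfies $|\tau(u)|\le2L^{10}$. That lemma and (\ref{dual}) give
\begin{equation}\label{popO}
\frac{nO(Q,\wh\beta+u/\sqrt n)}{1-\lambda/n}\approx\text{const}+(u-X)\T\wh H(u-X)+\lambda K(u)\qquad\text{for }|u|\le L^8.
\end{equation}

\emph{Step 3: the displacement.} Put $u_0=\sqrt n(\beta-\wh\beta)$ and $v=X-u_0$, so that
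\begin{equation}\label{dec}
\sqrt n(\wh\beta-\beta)=v-X.
\end{equation}
By (C5), $|u_0|\le L^4$, and $u_0$ minimizes the left side of (\ref{popO}). The values of $K$ lie in an interval of length $\wh q$. Comparing $u_0$ with $X$ therefore gives
\[
v\T\wh Hv\le\lambda\wh q+\text{negligible}.
\]
Next compare $u_0$ with $u_0+\delta e_1$, where $\delta=e_1\T\wh Hv/\wh H_{11}$. By the Cauchy--Schwarz inequality $|\delta|\le CL$. The quadratic term falls by $\delta^2\wh H_{11}$. Only the intercept has moved, so $K$ changes by at most $2|\delta|(\wh q/n)^{1/2}$. Hence $\delta\approx0$.

Now $\zeta'=\wh q^{-1/2}\wh H^{1/2}v$ satisfies $\wh\Gamma\zeta'=v-\delta e_1$ and $|\zeta'|^2\le\lambda+\text{negligible}$. Shrinking $\zeta'$ by a negligible amount, we get
\begin{equation}\label{vz}
v\approx\wh\Gamma\zeta\quad\text{for some }\zeta\text{ with }|\zeta|^2\le\lambda.
\end{equation}

\emph{Step 4: apart from $X$, nothing depends on the sample.} Let $\theta_0=(\beta,q(\beta,Q_0))$, which is nonrandom, and put $k_0=\sqrt n(\theta_0-\wh\theta)$. Lemma A.3, applied to (\ref{popq}) at $u=u_0$, shows that $|k_0|\le3L^{10}$. Thus (\ref{popq}) gives, for $|k|\le2$,
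\[
nQ_0(\ell_{\theta_0+k/\sqrt n}-\ell_{\theta_0})\approx\tfrac12k\T\wh Ak-k\T(S-\wh Ak_0).
\]
The left side is nonrandom. Evaluating at $k=e_i$ and $k=e_i+e_j$, we see that $\wh A$ and $S-\wh Ak_0$ change only negligibly from one sample in $\mathcal G$ to another. The same then holds for $v=[\wh A^{-1}(S-\wh Ak_0)]_b$. It also holds for $\wh q\approx q(\beta,Q_0)$.

Put $\psi_0=\psi_{\theta_0}$ and $S_0=\sqrt n(P_n-Q_0)\psi_0$. By Lemma A.2, $S\approx S_0$ and $P_n|\psi_{\wh\theta}-\psi_0|^2\approx0$, so $\wh J\approx P_n\psi_0\psi_0\T$. An entry $f$ of $\psi_0\psi_0\T$ has $P_nf^2\lesssim n^{2/3}$ and $\|f\|_{Q_0}\lesssim n^{2/3}$. So (\ref{self}) gives $\wh J\approx Q_0\psi_0\psi_0\T$.

Furthermore $e_j\T P_n\psi_{\wh\theta}\approx V_n(e_j)/\sqrt n\approx0$, by Lemma A.2, (C3) and (C4). Hence $Q_0\psi_0=P_n\psi_0-S_0/\sqrt n\approx0$. Thus $\wh J$ differs negligibly from the nonrandom covariance matrix of $\psi_0$ under $Q_0$.

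\emph{Step 5: conclusion.} Fix one sample in $\mathcal G$ whose value of $\wh c$ is within $1/n$ of the infimum over $\mathcal G$. Denote its values of $\wh A,\wh\Sigma,\wh\Gamma,\wh c,\zeta$ by $\bar A,\bar\Sigma,\bar\Gamma,\bar c,\bar\zeta$. These are constants. Put $Y=-[\bar A^{-1}S_0]_b$. By (\ref{dec}), (\ref{vz}) and Step 4, on all of $\mathcal G$,
\[
\sqrt n(\wh\beta-\beta)\approx Y+\bar\Gamma\bar\zeta,\qquad \wh\Sigma\approx\bar\Sigma,\qquad \wh c\ge\bar c-1/n .
\]
On $\mathcal G$ we also have $\beta\notin W_n(\wh c)$. By (\ref{glip}) it follows that
\begin{equation}\label{event}
g(Y+\bar\Gamma\bar\zeta;\bar\Sigma)>\bar c-1/L=c_{\gamma_n}(\bar\Sigma,\bar\Gamma).
\end{equation}

Under $Q_0^n$, $Y=n^{-1/2}\sum_iY_i$ with $Y_i$ i.i.d.\ and centered, $|Y_i|\lesssim n^{1/3}$, and covariance matrix $\Sigma_0\approx\bar\Sigma$. By Bentkus (2003), the law of $Y$ and $N(0,\Sigma_0)$ differ on every convex set by at most
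\[
Cp^{1/4}\,\mathrm E|\Sigma_0^{-1/2}Y_1|^3/\sqrt n\lesssim n^{-1/6}.
\]
The total variation distance between $N(0,\Sigma_0)$ and $N(0,\bar\Sigma)$ is negligible. The values of $Y$ violating (\ref{event}) form a convex set. So by (\ref{Psi}) and $|\bar\zeta|^2\le\lambda$,
\[
Q_0^n(\mathcal G)\le\gamma_ne^{\lambda}+\text{negligible}.
\]
With (\ref{cond}) and Step 1, $Q^n(\beta\notin C_n)\le\gamma-1/L+\text{negligible}$. This is at most $\gamma$ for $n\ge n_0(p,\alpha,\gamma)$.

\medskip
\textbf{(ii)} Choose $b$ with $O(Q,b)<O(Q,\beta)$, and take $t'=q(\beta,Q)$ in (\ref{Dn}). For every $t$ we have $Qf\ge O(Q,\beta)-O(Q,b)>0$. On $E(Q)$ the quantile $t^+(b)$ stays bounded. So $(P_n-Q)f$ and the right side of (\ref{Dn}) tend to zero uniformly in $t\le t^+(b)$. Hence $\beta\notin D_n$ on $E(Q)$ for large $n$.

\medskip
\textbf{(iii)} Work on the event (\ref{good}), which includes (C1). By (\ref{rate}) and the line after it, $N_{\wh\theta}\le N^*$, which gives (C2). By (\ref{exp}), $|\wh A-A|\lesssim n^{-1/6}$. Together with (\ref{exp}) and (\ref{lin}), this bounds the left side of (C4) by a moderate multiple of $n^{-1/12}$, so (C4) holds. Lemma A.2 and the law of large numbers give $\wh J\to J$ in probability, and $\wh q\to q$. Hence (C3) holds with probability tending to one, $\wh\Sigma\to\Sigma$ and $\wh\Gamma\to\Gamma$. By Lemma 2.2, $\wh c\to c^*(P)$.

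For (C5), let $\beta\in D_n$ and $d=|\beta-\beta^*|$. Use (\ref{Dn}) with $b=\wh\beta$ and $t'=q(\beta,P)$. The corresponding point $\theta'=(\wh\beta,t)$ is within $CL^3/\sqrt n$ of $\theta^*$. By (\ref{dual}) and (\ref{grow}),
\[
Pf\ge O(P,\beta)-O(P,\wh\beta)\ge d^2/C-CL^6/n.
\]
By (\ref{self}), $Pf$ is at most twice the right side of (\ref{Dn}). With (\ref{fb}) this gives (\ref{rate}) for $\beta$, and (C5) follows. \pend

\hd{Proof of Theorem 4.1} Truncate, center and rescale $a\T\IF/\sigma$. This gives a bounded $s_0$ with $Ps_0=0$, $P(s_0\,a\T\IF)=\sigma$ and $Ps_0^2=\varsigma^{-2}$, where $\varsigma$ is as close to $1$ as we wish. The family $P^n_{n,\eta s_0}$, $\eta\in\R$, is locally asymptotically normal. In its limit experiment one observes $Z\sim N(\eta,\varsigma^2)$.

Apply Lemma 3.1 with $s=\eta s_0$ and with $\zeta$ of length $\sqrt{\lambda_j}$ parallel to $\mp\Gamma\T a$ (take $\zeta=0$ if $\rho=0$). Then
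\begin{equation}\label{targ}
\sqrt n\,a\T(\beta_n-\beta^*)/\sigma\to\eta\pm m_j .
\end{equation}

\textbf{(i)} Let $\eta>\delta-m_1\ge0$. By (\ref{targ}), for large $n$ the event in (i) implies $a\T\beta_n>U_n$. Letting $\lambda\downarrow\lambda_1$ in Lemma 3.1, we find that its probability under $P^n_{n,\eta s_0}$ has upper limit at most $\gamma e^{\lambda_1}$. By the Neyman--Pearson lemma, its probability under $P^n$ has upper limit at most $\Phi(\Phi^{-1}(\gamma e^{\lambda_1})+\eta/\varsigma)$. Let $\eta\downarrow\delta-m_1$ and $\varsigma\to1$.

\textbf{(ii)} Suppose $c<c'<c_2$. Write the midpoint of the interval as $a\T\beta^*+\sigma M_n/\sqrt n$, with $M_n=0$ if the interval is empty or unbounded. By contiguity, the bound on the length holds with probability tending to one under every $\eta$. By Lemma 3.1 and (\ref{targ}), for both signs,
\[
\limsup_nP^n_{n,\eta s_0}(|M_n-\eta\mp m_2|>c')\le\gamma e^{\lambda_2}.
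\]
By Prohorov's theorem and Le Cam's third lemma, along a subsequence $M_n$ converges in law in $[-\infty,\infty]$ under every $\eta$. The limits are the laws of a randomized statistic $M$ based on $Z$ (van der Vaart (1998), Theorem 7.10, applied to $\arctan M_n$). So $\Pr_\eta(|M-\eta\mp m_2|\le c')\ge1-\gamma e^{\lambda_2}$ for all $\eta$ and both signs.

Average over the two signs and over $\eta\in[-R,R]$. Integrate first in $\eta$ for fixed $(Z,M)$, and note that the values $|Z|>R+\sqrt R$ contribute $o(1)$ as $R\to\infty$. Letting $R\to\infty$ and then $\varsigma\to1$, we obtain
\begin{equation}\label{bayes}
1-\gamma e^{\lambda_2}\le\sup_{M\in\R}\int_{M-c'}^{M+c'}\varphi,\qquad
\varphi(u)=\tfrac12\{\Phi'(u-m_2)+\Phi'(u+m_2)\}.
\end{equation}
Up to a constant, $\log\varphi(u)=-u^2/2+\log\cosh(m_2u)$, which is concave in $u^2$. The hypothesis says that $\varphi(0)\ge\varphi(c_2)$. Hence $\varphi\ge\varphi(c_2)$ on $[-c_2,c_2]$ and $\varphi\le\varphi(c_2)$ elsewhere. Since $c'<c_2$, the right side of (\ref{bayes}) is strictly smaller than $\int_{-c_2}^{c_2}\varphi$. By (\ref{ctwo}) this integral equals $1-\gamma e^{\lambda_2}$, a contradiction. \pend

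\hd{Proof of Theorem 4.2} Taking $\zeta=0$ shows that $\Psi(c_0)\ge\gamma$. So $c^*(P)\ge c_0$, with equality exactly when $\Psi(c_0)\le\gamma$. The case $\rho=0$ is immediate, so let $\rho>0$.

The variable $g(\xi+\Gamma\zeta;\Sigma)^2$ is noncentral $\chi^2_\nu$ with noncentrality $m^2$, where $m=g(\Gamma\zeta;\Sigma)$. The smallest $|\zeta|$ that produces a given $m$ is $m/\rho$. With $T_j=\Pr(\chi^2_j>c_0^2)$ it follows that
\[
\Psi(c_0)=\sup_{m\ge0}e^{-m^2/\rho^2}\Lambda(m),\qquad
\Lambda(m)=e^{-m^2/2}\sum_{i\ge0}\frac{(m^2/2)^i}{i!}\,T_{\nu+2i}.
\]
Integration by parts gives
\[
\frac{T_{j+2}}{T_j}=1+\frac{2\varphi_{j+2}(c_0^2)}{T_j}=1+\frac{2c_0^2}{j}\cdot\frac{\varphi_j(c_0^2)}{T_j}.
\]
This ratio decreases in $j$, because
\[
\frac{T_j}{\varphi_j(c_0^2)}=\int_{c_0^2}^\infty(u/c_0^2)^{j/2-1}e^{-(u-c_0^2)/2}\,du
\]
increases in $j$. (Compare the log-concavity results of Sun, Baricz and Zhou (2010).) Hence $T_{\nu+2i}\le\gamma(T_{\nu+2}/\gamma)^i$, and
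\[
\Lambda(m)\le\gamma\exp\{m^2\varphi_{\nu+2}(c_0^2)/\gamma\}.
\]
The two sides differ by $O(m^4)$ as $m\to0$. Therefore $\Psi(c_0)\le\gamma$ if and only if (\ref{free}) holds. \pend

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Armstrong, T. B. and Koles\'ar, M. (2018), Optimal inference in a class of regression models, \emph{Econometrica} 86, 655--683.
\item Bahadur, R. R. and Savage, L. J. (1956), The nonexistence of certain statistical procedures in nonparametric problems, \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Bentkus, V. (2003), On the dependence of the Berry--Esseen bound on dimension, \emph{J. Statist. Plann. Inference} 113, 385--402.
\item Berenguer-Rico, V. and Nielsen, B. (2023), Least trimmed squares asymptotics: regression with leverage, Nuffield College Economics Discussion Paper 2023-W01.
\item Berger, R. L. and Boos, D. D. (1994), P values maximized over a confidence set for the nuisance parameter, \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
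\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005), Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Buja, A., Brown, L., Kuchibhotla, A. K., Berk, R., George, E. and Zhao, L. (2019), Models as approximations II, \emph{Statist. Sci.} 34, 545--565.
\item \v C\'i\v zek, P. (2006), Least trimmed squares in nonlinear regression under dependence, \emph{J. Statist. Plann. Inference} 136, 3967--3988.
\item Davies, P. L. (1993), Aspects of robust linear regression, \emph{Ann. Statist.} 21, 1843--1899.
\item Dey, N., Martin, R. and Williams, J. P. (2024), Generalized universal inference on risk minimizers, arXiv:2402.00202.
\item H\"ossjer, O. (1994), Rank-based estimates in the linear model with high breakdown point, \emph{J. Amer. Statist. Assoc.} 89, 149--158.
\item Huber, P. J. (1968), Robust confidence limits, \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.
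\item Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026), A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.
\item Rockafellar, R. T. and Uryasev, S. (2000), Optimization of conditional value-at-risk, \emph{J. Risk} 2, 21--41.
\item Romano, J. P. and Wolf, M. (2000), Finite sample nonparametric inference and large sample efficiency, \emph{Ann. Statist.} 28, 756--778.
\item Rousseeuw, P. J. (1984), Least median of squares regression, \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\item Rousseeuw, P. J. and Leroy, A. M. (1987), \emph{Robust Regression and Outlier Detection}, Wiley.
\item Sun, Y., Baricz, \'A. and Zhou, S. (2010), On the monotonicity, log-concavity, and tight bounds of the generalized Marcum and Nuttall $Q$-functions, \emph{IEEE Trans. Inform. Theory} 56, 1166--1186.
\item Takatsu, K. and Kuchibhotla, A. K. (2025), Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation, arXiv:2501.07772.
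\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\item V\'i\v sek, J. \'A. (2006), The least trimmed squares, Parts I--III, \emph{Kybernetika} 42.
\item Vogel, S. (2008), Universal confidence sets for solutions of optimization problems, \emph{SIAM J. Optim.} 19, 1467--1488.
\item Waudby-Smith, I. and Ramdas, A. (2024), Estimating means of bounded random variables by betting, \emph{J. R. Stat. Soc. Ser. B} 86, 1--27.
\item Willems, G. and Van Aelst, S. (2005), Fast and robust bootstrap for LTS, \emph{Comput. Statist. Data Anal.} 48, 703--715.
\item Yohai, V. J. and Zamar, R. H. (1997), Optimal locally robust M-estimates of regression, \emph{J. Statist. Plann. Inference} 64, 309--323.
\item Zuo, Y. (2024), Large sample behavior of the least trimmed squares estimator, \emph{Mathematics} 12, 3586; arXiv:2210.06460.
\end{list}}

\end{document}
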